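# Retuning Active Disturbance Rejection Control for All-Pole Plants Without Losing Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear active disturbance rejection control (ADRC) can give any closed-loop spectrum to a SISO plant whose order and relative degree both equal the design order $n$. For such plants, this paper asks whether the required gains can be reached by continuous retuning, with the loop stable at every stage. We show that every stable spectrum can be reached from every stabilizing bandwidth design, without leaving any given open convex region that contains both spectra. When the input gain estimate has the correct sign, exactly one connected component of the stabilizing gains attains every stable spectrum, and it contains all stabilizing bandwidth designs. Under the same sign condition, every stable plant has further components, and the worst-case number of components is $2^{\Theta(n)}$. When the estimate is exact, each design in a further component has an eigenvalue of modulus at most $C_n$ times the plant's spectral radius. A sixth-order example shows that retuning may have to pass through a non-Hurwitz observer or nominal control law.

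## I. Introduction

A model-based observer makes retuning simple. By the separation principle, the loop is stable exactly when the state feedback and the observer are separately stable, and any two such designs can be interpolated without losing stability [2].

ADRC gives up the model. Its extended state observer (ESO) treats the plant as a chain of integrators and estimates everything else as a disturbance [3]. The separation principle then fails, and the $2n+1$ gains are usually reduced to two bandwidths [4]. This restriction costs performance. Zhou and Tan [5] show that unrestricted gains realize a broad class of controllers with integral action. Berneburg, Shishika and Nowzari [1] show that, for third-order plants without zeros, they assign the closed-loop eigenvalues arbitrarily. They also observe that several sets of gains give the same eigenvalues, and their simulations suggest that the choice matters little.

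However, these results only say that good gains exist. A practitioner starts from a controller that works and changes it gradually. Bumpless implementations remove the jumps caused by such changes [6], but do not say which gains can be reached. A natural question is therefore whether the eigenvalues promised by [1] can be reached without crossing an unstable region, and whether this depends on the starting point.

The closest results concern other controller classes. Strictly proper full-order stabilizing controllers, with free state-space matrices, form at most two components. These are equivalent under a change of coordinates, and there is only one for a stable plant [7]. The associated LQG cost has no spurious local minima [8]. In contrast, static decentralized gains can form exponentially many components [9], as a consequence of structural constraints. None of this settles the question for ADRC: a path of unstructured controllers generally leaves the ADRC family, and a path of ADRC transfer functions need not come from a continuous path of gains.

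The main contribution of this paper is to answer the question for plants of every order with no zeros. Every stabilizing bandwidth design, whatever its bandwidths, can be retuned to every stable spectrum. When the input gain estimate has the correct sign, these designs all lie in one component. There can be exponentially many other components, each of which misses some stable spectra. Since the transfer functions realized in them are also realized in the first, they are an effect of the ADRC coordinates alone.

Several ingredients are borrowed. Realizing a controller in observer form by partitioning eigenvalues is classical [10]. Mapping degrees have been used for pole placement [11], and Živaljević [12, Sec. 9.1] computed the degree of the multiplication of real polynomials of even degrees by the resultant argument used in Lemma IV.2. Evaluating at points where two plants agree is standard in simultaneous stabilization [13].

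## II. Notation

The real monic polynomials of degree $k$ form a space $\mathcal M_k\cong\mathbb R^k$. We set $m=2n+1$ and let $\mathcal H\subset\mathcal M_m$ be the Hurwitz polynomials. This set is open, and it is connected because all roots can be moved linearly to $-1$. Roots are counted with multiplicity unless stated otherwise, and "component" means connected component. The coefficients of $s^k$ in $Q$ and $\hat Q$ are $q_k$ and $\hat q_k$.

## III. Plant Model and ADRC

For $n\ge1$, consider the plant
$$y^{(n)}=a_1y+\dots+a_ny^{(n-1)}+bu+d,$$
with $b\neq0$ and $d$ constant. Its characteristic polynomial is $P(s)=s^n-a_ns^{n-1}-\dots-a_1$. As in [1], the controller is
$$\hat b u=-(K\hat x+\hat d),\qquad \dot\xi=\hat A\xi+e_n\hat bu-G(\xi_1-y),$$
where $\xi=(\hat x,\hat d)\in\mathbb R^{n+1}$, $\hat A$ is the upper shift matrix, and $e_n$ is the $n$th unit vector. The estimate $\hat b\ne0$ is fixed unless stated otherwise, and $\beta=b/\hat b$.

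We identify the gains with the polynomials
$$\kappa(s)=s^n+k_ns^{n-1}+\dots+k_1,\qquad \gamma(s)=s^{n+1}+g_1s^n+\dots+g_{n+1},$$
and call $(\kappa,\gamma)$ a *design*. A *bandwidth design* has $\kappa=(s+\omega_c)^n$ and $\gamma=(s+\omega_o)^{n+1}$.

### A. Closed-Loop System

Split the nominal polynomial $\hat Q=\kappa\gamma$ as
$$\hat Q=s^{n+1}D+N,\qquad \deg N\le n.$$

**Lemma III.1 (Closed-Loop Polynomial).** *The controller has transfer function $-N/(\hat b\,sD)$, and the closed-loop characteristic polynomial is*
$$Q=T\hat Q\triangleq sPD+\beta N.\tag{1}$$

*Proof.* Once the control law is substituted, the controller's state matrix does not involve $\hat b$ and its last column is zero. Its characteristic polynomial is thus $sD_0$ with $D_0\in\mathcal M_n$. The transfer function from $y$ to $\hat bu$ is $-N_0/(sD_0)$ with $\deg N_0\le n$, and so the closed-loop polynomial is $sPD_0+\beta N_0$. For $P=s^n$ and $\beta=1$ the separation principle applies and gives $s^{n+1}D_0+N_0=\kappa\gamma$. Hence $D_0=D$ and $N_0=N$. ∎

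The map $T$ is linear on polynomials of degree at most $m$, and it is triangular:
$$q_k=\beta_k\hat q_k+\sum_{j>k}t_{kj}\hat q_j.\tag{2}$$
Here $\beta_k=\beta$ for $k\le n$, $\beta_k=1$ otherwise, and the $t_{kj}$ are polynomials in the $a_i$. So $T$ is an affine bijection of $\mathcal M_m$. We will also use the identity
$$Q-\beta\hat Q=sD\,(P-\beta s^n).\tag{3}$$

Define
$$\Phi(\kappa,\gamma)=T(\kappa\gamma),\qquad \mathcal S=\Phi^{-1}(\mathcal H).$$
The open set $\mathcal S$ consists of the stabilizing designs. The map $\Phi$ has finite fibers. It is also proper, because a bound on $\kappa\gamma$ bounds the roots of both factors.

**Remark III.2 (Relationship to [1] and [5]).** For $n=3$, (2) is the system solved in [1]. Every element of $\mathcal M_m$ has a real factor of degree $n$, so $\Phi$ is onto, as conjectured in [1]. This is essentially the realization result of [5], and we do not claim it as new. •

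## IV. Eigenvalue Assignment Without Loss of Stability

We now add to the assignment problem a starting point and a constraint on the route.

**Problem IV.1 (Stable Retuning).** *Given a design in $\mathcal S$ and $Q^*\in\mathcal H$, find a continuous path in $\mathcal S$ from that design to one with closed-loop polynomial $Q^*$.*

Stability is meant here for each frozen value of the gains. One cannot simply move $Q$ to $Q^*$ and let the gains follow. A real root of $\kappa$ may meet a real root of $\gamma$, and if they then become a complex pair, the real factorization cannot be continued.

Call a design *standard* if $\kappa$ and $\gamma$, considered separately, have a total of exactly one distinct real root of odd multiplicity. Every bandwidth design is standard, since exactly one of $n$ and $n+1$ is odd. So is every design in which $\kappa$ and $\gamma$ have Butterworth patterns.

**Lemma IV.2 (Fibers of One Sign).** *Suppose that $\hat Q\in\mathcal M_m$ has simple roots, exactly one of them real. Then $T\hat Q$ has exactly $\nu=\binom{n}{\lfloor n/2\rfloor}$ preimages under $\Phi$. The Jacobian determinant of $\Phi$ is nonzero and has the same sign at all of them.*

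*Proof.* The factor of even degree must consist of $\lceil n/2\rceil$ of the $n$ conjugate pairs, which gives $\nu$ choices. The derivative of multiplication, $(\dot\kappa,\dot\gamma)\mapsto\dot\kappa\gamma+\kappa\dot\gamma$, is the Sylvester map. So the Jacobian of $\Phi$ is a nonzero constant times the resultant of $\kappa$ and $\gamma$. This resultant is the product of the values of the odd-degree factor at the roots of the even-degree factor. Those values are nonzero and occur in conjugate pairs, so the product is positive. ∎

We use the following property of the mapping degree [14]. For a proper smooth map from an open subset of $\mathbb R^m$ to a connected open subset of $\mathbb R^m$, the number of preimages, counted with the sign of the Jacobian, is the same for all regular values. This number is the degree, and it is zero if the map is not onto.

**Theorem IV.3 (Retuning From a Standard Design).** *Let $\beta\neq0$, and let $\Omega\subset\mathcal M_m$ be open and connected. Any component of $\Phi^{-1}(\Omega)$ that contains a standard design is mapped onto $\Omega$. In particular, Problem IV.1 has a solution for every stabilizing standard design and every $Q^*\in\mathcal H$.*

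*Proof.* Let $\mathcal C$ be such a component. It is open, hence path connected, and it is closed in $\Phi^{-1}(\Omega)$. Thus $\Phi:\mathcal C\to\Omega$ is proper.

In a standard design, one of $\kappa,\gamma$ is a product of quadratics $(s-p)^2+v^2$ with $v\ge0$. The other is such a product times one linear factor. Perturb the numbers $v$ so that they become positive and distinct. This gives a design in $\mathcal C$ whose product $\hat Q$ satisfies Lemma IV.2.

The regular value $T\hat Q$ has at least one preimage in $\mathcal C$, and all its preimages have the same sign. The degree of $\Phi$ on $\mathcal C$ is therefore nonzero, so $\Phi(\mathcal C)=\Omega$. ∎

The freedom to choose $\Omega$ lets us preserve more than stability.

**Corollary IV.4 (Preserving Specifications).** *Let $\Delta\subset\mathbb C$ be open and convex, and suppose that it contains the closed-loop eigenvalues of a standard design and the roots of $Q^*\in\mathcal M_m$. Then the design can be retuned continuously to attain $Q^*$, with all closed-loop eigenvalues in $\Delta$ throughout.*

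*Proof.* The polynomials in $\mathcal M_m$ with all roots in $\Delta$ form an open set. It is connected, because the roots can be moved linearly to a real point of $\Delta$. Apply Theorem IV.3. ∎

A strict bound on the decay rate, the damping ratio and the eigenvalue modulus can thus be maintained during the whole transition. When $\Delta$ is bounded, properness bounds the gains as well.

### A. Uniqueness of the Principal Component

Different standard designs could still lie in different components. To rule this out we use the following criterion [15], stated with a rounded constant. A polynomial of degree $m\ge3$ with positive coefficients is Hurwitz if
$$q_kq_{k+1}>3\,q_{k-1}q_{k+2},\qquad 1\le k\le m-2.\tag{4}$$

For $\Lambda\ge1$, let $\mathcal L$ be the set of designs with $\kappa\gamma=\prod_{i=1}^m(s+r_i)$, where
$$\Lambda\le r_1\le\dots\le r_m,\qquad r_{i+2}\ge\Lambda r_i.\tag{5}$$

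**Lemma IV.5 (A Connected Union of Fibers).** *The set $\mathcal L$ is connected, is a union of fibers of $\Phi$, and contains a standard design. If $\beta>0$ and $\Lambda$ is large enough, then $\mathcal L\subset\mathcal S$.*

*Proof.* Membership in $\mathcal L$ depends only on $\kappa\gamma$, so $\mathcal L$ is a union of fibers.

The inequalities (5) define a convex set. For each set $I$ of $n$ indices, the designs with $\kappa=\prod_{i\in I}(s+r_i)$ therefore form a connected set $\mathcal L_I$. If $I'$ is obtained from $I$ by exchanging $i$ and $i+1$, then $\mathcal L_I$ meets $\mathcal L_{I'}$, since (5) permits $r_i=r_{i+1}$. Such exchanges link all index sets, so $\mathcal L$ is connected. Taking $r_{2j-1}=r_{2j}$ for $j\le n$, with each pair kept in one factor, gives a standard design.

Finally, put $\pi_k=r_{k+1}\cdots r_m$. Then $\pi_k\le\hat q_k\le2^m\pi_k$, so $\hat q_j/\hat q_k\le2^m/\Lambda$ for $j>k$. By (2), $q_k=\beta_k\hat q_k(1+O(1/\Lambda))$ uniformly on $\mathcal L$. Also,
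$$\frac{\pi_k\pi_{k+1}}{\pi_{k-1}\pi_{k+2}}=\frac{r_{k+2}}{r_k}\ge\Lambda .$$
For large $\Lambda$, the coefficients of $Q$ are therefore positive and satisfy (4). ∎

**Theorem IV.6 (Principal Component).** *For every plant and every $\beta>0$, exactly one component $\mathcal S_0$ of $\mathcal S$ satisfies $\Phi(\mathcal S_0)=\mathcal H$. It contains every stabilizing standard design. Every $Q^*$ in an open dense subset of $\mathcal H$ is attained at least $\nu$ times in $\mathcal S_0$.*

*Proof.* Take $\Lambda$ large, and let $\mathcal S_0$ be the component containing $\mathcal L$. By Theorem IV.3 it is mapped onto $\mathcal H$. Any component mapped onto $\mathcal H$ meets every fiber in $\mathcal S$. It therefore meets $\mathcal L$ and equals $\mathcal S_0$. By Theorem IV.3, this applies to the component of any stabilizing standard design.

All other components have degree zero. So the degree on $\mathcal S_0$ equals the degree of $\Phi$ on the whole space, which is $\pm\nu$ by Lemma IV.2. Every $Q^*$ for which $T^{-1}Q^*$ has simple roots is a regular value, and so has at least $\nu$ preimages in $\mathcal S_0$. ∎

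**Remark IV.7 (Nothing Is Lost in $\mathcal S_0$).** The designs in a fiber have the same transfer function. Hence any cost that depends only on the controller's transfer function has the same infimum over $\mathcal S_0$ as over $\mathcal S$. •

**Remark IV.8 (Is the Sign of $\hat b$ Needed?).** It is needed for uniqueness. Take $n=1$, $P=s$ and $\beta<0$. For $Q\in\mathcal H$, the polynomial $\hat Q=s^3+q_2s^2+(q_1s+q_0)/\beta$ is negative at $0$. It is positive at $-q_0/q_1$, because $q_1q_2>q_0$. So it always has three simple real roots, and $\mathcal S$ consists of three copies of $\mathcal H$. •

## V. Traps in the Set of Stabilizing Gains

From now on $\beta>0$. We call a component of $\mathcal S$ other than $\mathcal S_0$ a *trap*. From a trap, Problem IV.1 has no solution for some $Q^*$, and no bandwidth design can be reached.

The first source of traps is (3). At $x=0$, and at any $x>0$ where the plant $b/P$ agrees with the model $\hat b/s^n$, every stabilizing design satisfies
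$$\beta\,\kappa(x)\gamma(x)=Q(x)>0.\tag{6}$$
Real roots of $\kappa$ can never cross these points.

**Theorem V.1 (Sign Obstruction).** *Let $U=\{x>0:P(x)>\beta x^n\}$. Suppose that $J$ of the intervals forming $U$ contain a point where $P(x)>(1+\beta)x^n$. Then $\mathcal S$ has at least $2^J$ components. In particular, every plant with $P(0)>0$, and hence every stable plant, has a trap.*

*Proof.* By (6), $\kappa$ does not vanish at a finite endpoint of an interval of $U$. The parity of its number of roots in each interval is therefore constant on each component of $\mathcal S$. We show that all parities occur on the $J$ given intervals.

Let $Q_\omega=(s+1/\omega)^{n+1}(s+\omega)^n\in\mathcal H$. As $\omega\to\infty$, we have $\omega^{-n}Q_\omega\to s^{n+1}$, and (1) gives
$$\beta\,\omega^{-n}\,T^{-1}Q_\omega\ \longrightarrow\ \beta\,T^{-1}s^{n+1}=s\big((1+\beta)s^n-P\big).$$
Fix a large $\omega$ and set $\hat Q=T^{-1}Q_\omega$. Then $\hat Q$ is negative somewhere in each of the $J$ intervals. It is positive at the finite endpoints of all intervals of $U$, and near $+\infty$. So each interval of $U$ contains an even number of roots of $\hat Q$, and each of the $J$ intervals contains at least two.

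Group the roots into $n$ pairs and one single real root outside $U$. Each pair consists of two conjugate roots, two roots in the same interval of $U$, or two real roots outside $U$.

Now choose any $j$ of the $J$ intervals, and in each of them split one pair between $\kappa$ and $\gamma$. Give $\kappa$ a further $\lfloor(n-j)/2\rfloor$ whole pairs, together with the single root if $n-j$ is odd. Give the remaining roots to $\gamma$. This design has closed-loop polynomial $Q_\omega$, and $\kappa$ has an odd number of roots in exactly the chosen intervals.

If $P(0)>0$, then $P(x)>(1+\beta)x^n$ for small $x>0$, so $J\ge1$. ∎

**Theorem V.2 (Number of Components).** *For every $n\ge1$ and $\beta>0$, the maximum number of components of $\mathcal S$, over plants of order $n$, lies between*
$$2^{\lceil n/2\rceil}\quad\text{and}\quad(4n+4)\,2^n\,3^{6n+1}.$$
*The lower bound remains valid if $\hat b$ is also tuned, over all values having the sign of $b$.*

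*Proof.* The upper bound is proved in Appendix A. For the lower bound, take
$$P=s^n+M\prod_{i=1}^{n-1}(s-i)$$
with $M$ large. Then $P(x_j)>(1+\beta)x_j^n$ at the points $x_j=n-\frac12-2j$, for $0\le j<\lceil n/2\rceil$. Also, $P<0$ at the half-integers between consecutive $x_j$. The $x_j$ therefore lie in distinct intervals $I_j$ of $\{x>0:P(x)>0\}$, and Theorem V.1 applies.

Now let $\beta$ vary in $(0,\infty)$. By (6), a real root of $\kappa$ in a stabilizing design is never zero, and is never a positive solution of $P(x)=\beta x^n$. So some neighborhood of that root lies either inside $I_j\cap U$ for all nearby $\beta$, or outside it for all nearby $\beta$. The parity of the number of roots of $\kappa$ in $I_j\cap U$ is thus locally constant in $(\kappa,\gamma,\beta)$. The construction above attains all $2^{\lceil n/2\rceil}$ parity patterns. ∎

### A. Performance Inside a Trap

With an exact input gain estimate, a trap imposes a speed limit.

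**Theorem V.3 (Speed Limit).** *There is a constant $C_n$, depending only on $n$, with the following property. If $\hat b=b$ and the roots of $P$ have modulus at most $r>0$, then every design in a trap has a closed-loop eigenvalue of modulus at most $C_nr$.*

The proof is in Appendix B. The next result shows that performance in a trap can be arbitrarily poor. It also shows that Theorem V.1 does not explain all traps, since $U$ is empty for the plant considered.

**Theorem V.4 (Arbitrarily Slow Traps).** *Let $P=s^4-4s-2$ and $\varepsilon>0$. For all $\beta>4$ sufficiently close to $4$, there is a trap of diameter less than $\varepsilon$ in which all nine closed-loop eigenvalues have modulus less than $\varepsilon$.*

*Proof.* Put $a=4s+2$ and
$$w_\theta=\big(s^4+\theta a,\ s(s^4+(1-\theta)a)\big).$$
This design has $D=s^4+a$ and $N=\theta(1-\theta)sa^2$. By (1), its closed-loop polynomial is $s^9$ when $\beta\theta(1-\theta)=1$.

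First take $\beta=4$ and $\theta=\frac12$, so that $T^{-1}s^9=s\kappa_0^2$ with $\kappa_0=s^4+2s+1$. We claim that $w_{1/2}$ is isolated among the designs with no eigenvalue in the open right half-plane. Since $-1$ is a simple root of $\kappa_0$, the polynomial $\kappa$ of any nearby design has a real root $x$ near $-1$. Hence
$$0=(T^{-1}Q)(x)=x\kappa_0(x)^2+\sum_{k\le8}q_k\,(T^{-1}s^k)(x).\tag{7}$$
From (1),
$$T^{-1}s^8=s^8+4s^5+\tfrac12s^4+4s^2+2s,\qquad T^{-1}s^7=s^7+s^4+\tfrac12s^3,$$
and both equal $-\frac12$ at $s=-1$.

If $Q$ has no root in the open right half-plane, it is a product of monic linear and quadratic factors whose other coefficients lie in $[0,q_7+q_8]$. Thus $q_7,q_8\ge0$, and $q_k=O((q_7+q_8)^2)$ for $k\le6$. Near $w_{1/2}$, the right side of (7) is therefore negative unless $Q=s^9$. Fibers are finite, so the claim follows.

Choose a closed ball about $w_{1/2}$, of diameter less than $\varepsilon$, with two properties. Every design on its boundary has an eigenvalue in the open right half-plane, and every design in it has all eigenvalues of modulus less than $\varepsilon$. By compactness, both properties persist for $\beta$ near $4$.

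For $\beta$ slightly above $4$, the interior of the ball contains a design $w_\theta$ with $\theta\notin\{0,\frac12\}$ and $Q=s^9$. Its two factors are coprime, so $\Phi$ is a local diffeomorphism there. The ball therefore contains a stabilizing design. The component of that design cannot cross the boundary, so it is bounded and is a trap. ∎

## VI. Keeping the Observer and Control Law Stable

A practitioner may prefer to tune only the roots of $\kappa$ and $\gamma$, keeping them in the left half-plane. Theorem IV.6 does not survive this restriction, even when both endpoints are bandwidth designs.

**Theorem VI.1 (Nominal Instability Can Be Unavoidable).** *Let $\hat b=b$ and $P=(s^2+2\zeta s+1)^3$, with $\zeta>0$ sufficiently small. There are two stabilizing bandwidth designs that are joined by paths in $\mathcal S$, but every such path contains a design for which $\kappa$ or $\gamma$ is not Hurwitz.*

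*Proof.* For $\zeta=0$, the point $z=3^{-1/4}e^{5\pi i/12}$ satisfies $z^2+1=3^{-1/2}e^{\pi i/6}$, and so $P(z)=z^6$. For small $\zeta>0$, there is a nearby solution $z$ of the same equation, with $\operatorname{Re}z>0$.

For a monic polynomial $F$ with roots $z_j$ in the closed left half-plane, define $\varphi(F)=\sum_j\arg(z-z_j)$, with each argument in $(-\pi/2,\pi/2)$. The number $\varphi(P)-\varphi(s^6)$ is a multiple of $2\pi$. At $\zeta=0$ it equals $\pi/2-5\pi/2=-2\pi$, so it has this value for small $\zeta$.

By (3), $Q(z)=\hat Q(z)$. Hence $\psi=\varphi(Q)-\varphi(\hat Q)$ is a multiple of $2\pi$ whenever $Q$, $\kappa$ and $\gamma$ are all Hurwitz. It is constant along any path of such designs.

Consider the designs with $\omega_o=\omega$ and $\omega_c=c\omega$, and let $D_1$ be the polynomial $D$ for $\omega=1$. At $c=0$ we have $D_1=((s+1)^7-1)/s$, which is Hurwitz. Fix $c>0$ small enough that $D_1$ remains Hurwitz.

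As $\omega\to\infty$, we have $\omega^{-13}Q(\omega s)\to(s+c)^6(s+1)^7$. For large $\omega$ the design is therefore stabilizing. Both $\varphi(Q)$ and $\varphi(\hat Q)$ tend to zero, so $\psi=0$.

As $\omega\to0$, (1) gives $Q\to s^7P$ and $\omega^{-7}Q(\omega s)\to sD_1(s)$. Six roots of $Q$ approach those of $P$, and six are asymptotic to $\omega$ times those of $D_1$. The remaining root is real, and it is negative because $Q(0)>0$. For small $\omega$ the design is therefore stabilizing, and
$$\psi=\varphi(s^7P)-\varphi(s^{13})=-2\pi.$$

Both designs lie in $\mathcal S_0$ by Theorem IV.6, but their values of $\psi$ differ. ∎

## VII. Examples

### A. Retuning a Bandwidth Design

The simulations in [1] use $P=s^3-2s^2-s-4$ and the bandwidths $\omega_c=1.1$ and $\omega_o=8$. The reported eigenvalues, which correspond to $\beta=1$, lie in
$$\Delta=\{s:\operatorname{Re}s<-0.07,\ |s|<15\}.$$
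So does the target spectrum $-2,-2.2,\dots,-3.2$ used there. By Corollary IV.4, the first can be retuned to the second without leaving $\Delta$.

### B. A Third-Order Trap

Take $P=(s+2)^3$ and $\hat b=b$, with $K=(-1,0,0)$ and $G=(3,3,2,-1)^T$. Then $D=(s+1)^3$ and $N=-4s^3-3s^2-2s+1$, so
$$Q=s^7+9s^6+33s^5+63s^4+62s^3+33s^2+6s+1.$$
This polynomial satisfies (4), so the design is stabilizing. By (6), $k_1$ cannot change sign in $\mathcal S$. Since $k_1>0$ on $\mathcal L$, the design is trapped.

By Theorem IV.6, other gains give the same transfer function and can be retuned to any stable spectrum. The choice among equivalent gains noted in [1] is thus invisible in the input-output behavior, but it can decide what later tuning is able to achieve.

## VIII. Research Directions

The paths in Section IV depend on the plant, and the proof only establishes their existence. Finding them from closed-loop measurements is the natural next step.

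Two structural questions also remain open. We do not know whether a design with both $\kappa$ and $\gamma$ Hurwitz can be trapped. By Theorem IV.6, its nominal polynomial would need at least three real roots. We also do not know whether Theorem V.3 extends to all $\beta>0$, with a constant depending on $\beta$.

## IX. Conclusions

For plants without zeros and ADRC of matching order, every stable spectrum can be reached from any stabilizing bandwidth design without losing stability. When $\hat b$ has the correct sign, exactly one component of the stabilizing gains attains all stable spectra, although there can be exponentially many components. A bandwidth design is therefore always a sound starting point for tuning the individual gains, while an arbitrary stabilizing design need not be.

## Appendix

### A. Proof of the Upper Bound in Theorem V.2

We use Milnor's bound [16]: a subset of $\mathbb R^v$ defined by polynomial equations of degree at most two has at most $2\cdot3^{v-1}$ components.

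Take finitely many components of $\mathcal S$. For small $\delta>0$, each of them contains a design for which $F(s)=Q(s-\delta)$ has all its roots in the closed left half-plane. In each component $\mathcal C$, choose such a design with as many roots of $F$ on the imaginary axis as possible. Subject to this, let it have as few distinct roots there as possible. Write
$$Q(s-\delta)=s^e\,B(s)\prod_{k=1}^nA_k(s^2)^k,\tag{8}$$
where all factors are real and monic, $B$ is Hurwitz, and $\prod_kA_k$ has simple negative roots.

The *type* of this factorization consists of $e$ and the degrees $\ell_k=\deg A_k$. Since $\ell=\sum_kk\ell_k\le n$, there are at most $(2n+2)2^n$ types. For a given type, let $Z$ be the set of all real monic solutions $(\kappa,\gamma,B,A_1,\dots,A_n)$ of (8), with no condition on their roots.

Let $W$ be the component of $Z$ containing the chosen point. Let $W'\subset W$ be the subset on which the design is in $\mathcal C$, $B$ is Hurwitz, and $\prod_kA_k$ has simple negative roots. This subset is nonempty and open in $W$.

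It is also closed. At a limit point, $F$ has all its roots in the closed left half-plane, so the design is stabilizing and lies in $\mathcal C$. An imaginary root of $B$ would contradict the maximality above. A multiple or zero root of $\prod_kA_k$ would then contradict the minimality.

Hence $W'=W$, and $W$ projects into $\mathcal C$. Distinct components of $\mathcal S$ therefore give distinct pairs consisting of a type and a component of $Z$.

It remains to describe $Z$ by quadratic equations. Starting from $R_{n+1}=1$ and $S_{n+1}=0$, introduce
$$R_k=A_kR_{k+1},\qquad S_k=kA_k'R_{k+1}+A_kS_{k+1}.$$
Then $S_1/R_1=\sum_kkA_k'/A_k$. So $A=\prod_kA_k^k$ is the unique monic polynomial of degree $\ell$ satisfying $A'R_1=AS_1$. These equations, together with $Q(s-\delta)=s^eB(s)A(s^2)$, are quadratic in the coefficients and define a set homeomorphic to $Z$.

Since $\sum_k\deg R_k=\ell$, each of the families $(A_k)$, $(R_k)$, $(S_k)$ and $A$ contributes at most $\ell$ variables. The gains contribute $m$, and $B$ contributes at most $m-2\ell$. The total is at most $6n+2$. Multiplying Milnor's bound by the number of types gives the result. ∎

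### B. Proof of Theorem V.3

Here $\beta=1$. For monic $F$, let $\sigma_\omega F=\omega^{\deg F}F(s/\omega)$, which multiplies the roots by $\omega$. By (1), applying $\sigma_\omega$ to $P$, $\kappa$ and $\gamma$ also applies it to $Q$. We may therefore assume that $r=1$. Call nonzero numbers $z,z'$ *$\delta$-close* if $|\log(z'/z)|\le\delta$.

**Lemma B.1 (Matching Roots).** *For $\delta\in(0,1)$ there is $C=C(n,\delta)$ with the following property. Let $\beta=1$, let the roots of $P$ lie in the closed unit disc, and let $F\in\mathcal M_m$ have all roots of modulus greater than $C$. If $\tilde F$ is $TF$ or $T^{-1}F$, then the roots of $F$ and $\tilde F$ can be matched in $\delta$-close pairs.*

*Proof.* The matrices of $T$ and $T^{-1}$ are triangular with unit diagonal, and their entries are bounded by some $c=c(n)$. Let $z_i$ be the roots of $F$, and let $f_k^+$ be the coefficients of $\prod_i(s+|z_i|)$. These dominate the absolute values of the coefficients of $F$, and $f^+_{k+1}\le(m/C)f_k^+$. For $C\ge2m$, it follows that
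$$|\tilde F(s)-F(s)|\le\frac{2mc}{C}\prod_i(|s|+|z_i|).$$

Outside the discs $|s-z_i|<\eta|z_i|$, the product is at most $(1+2/\eta)^m|F(s)|$. For large $C$, every polynomial on the segment from $F$ to $\tilde F$ therefore has all its roots in these discs. Along the segment, each root stays in one component of their union, which consists of at most $m$ discs. Choosing $\eta$ small in terms of $m$ and $\delta$ gives the claim. ∎

Set $\delta=\pi/(6n+6)$ and $C_n=e^{2\delta}C(n,\delta)$. Take a stabilizing design whose closed-loop eigenvalues all have modulus greater than $C_n$. We show that it lies in $\mathcal S_0$. The idea is to deform the plant to $s^n$, while holding fixed the roots of $Q$ near the imaginary axis and the roots of $\hat Q$ near the real axis.

*Step 1: splitting the roots.* Let $\theta(z)=|\arg(-z)|$. On the roots of $Q$, this function is less than $\pi/2$ and takes at most $n$ positive values. Some interval $(\theta_0,\theta_0+3\delta)\subset(0,\pi/2)$ therefore contains none of its values.

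Write $Q=AB$, where $\theta\ge\theta_0+3\delta$ on the roots of $A$ and $\theta\le\theta_0$ on those of $B$. Lemma B.1 gives a corresponding real factorization $\hat Q=\hat A\hat B$, with $\theta\le\theta_0+\delta$ on the roots of $\hat B$. The roots of $A$ and $\hat B$ have modulus greater than $e^\delta C$, and no root of $A$ is $\delta$-close to a root of $\hat B$.

*Step 2: deforming the plant.* For $t\in[0,1]$, let $T_t$ be the map (1) for the plant $P_t=\sigma_tP$, where $P_0=s^n$. Consider
$$T_t(X\hat B)=AY,\tag{9}$$
for real monic $X$ and $Y$ with the degrees of $A$ and $B$. This is a system of $m$ linear equations in $m$ unknown coefficients. Call a solution *good* if the roots of $X$ match those of $A$, and the roots of $Y$ match those of $\hat B$, in $\delta$-close pairs. At $t=1$, the solution $(\hat A,B)$ is good.

A solution is good if and only if all roots of $X$ have modulus greater than $C$. Necessity is immediate. Conversely, Lemma B.1 then matches the roots of $X\hat B$ with those of $AY$. The roots of $\hat B$ must be matched with those of $Y$, which leaves those of $X$ matched with those of $A$.

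Goodness is therefore both an open and a closed condition on solutions $(t,X,Y)$, and the good solutions form a compact set. If (9) has a good solution at some $t$, then its whole affine solution set at that $t$ is good, and hence is a single point. The system is thus nonsingular at $t$, and it has good solutions nearby. The set of such $t$ is open, closed and nonempty. We obtain a continuous family of good solutions $(X_t,Y_t)$ on $[0,1]$.

*Step 3: following the factorization.* The roots of $Y_t$ satisfy $\theta\le\theta_0+2\delta<\pi/2$, so $AY_t$ is Hurwitz. The roots of $X_t$ satisfy $2\delta\le\theta\le\pi/2+\delta$, so none is real. Label those in the upper half-plane continuously in $t$. Assign each conjugate pair, and each root of $\hat B$, to the factor that contains it at $t=1$.

This gives a continuous path of designs $w_t$, with product $X_t\hat B$, such that $w_t$ stabilizes $P_t$ and $w_1$ is the given design. Since $T_0$ is the identity, $w_0$ is a pair of Hurwitz polynomials.

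*Step 4: reaching $\mathcal L$.* The designs $\sigma_{1/t}w_t$, for $0<t\le1$, form a path in $\mathcal S$. Take $t_0>0$ so small that $w_t$ is a Hurwitz pair for $t\le t_0$. Let $\Gamma$ be the union of these designs with a path of Hurwitz pairs from $w_0$ to $\mathcal L$.

The set $\Gamma$ is compact and connected, and all its designs stabilize $P_0$. They therefore all stabilize $P_t$ for small $t>0$. For such $t$, the set $\sigma_{1/t}\Gamma$ is a connected subset of $\mathcal S$. It contains $\sigma_{1/t}w_t$, and it meets $\mathcal L$ because scaling the roots up preserves (5). Hence $w_1\in\mathcal S_0$. ∎
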